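# Computing the Limits of Model-Targeted Data Poisoning on Constrained Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-targeted poisoning attack adds training points until a chosen parameter becomes stationary. Lu, Kamath and Yu (2023) found the poisoning ratio at which this becomes possible for scalar output linear models with unconstrained features, and gave a lower bound for softmax regression. We study the threshold when the poison must lie in a prescribed domain, such as the pixel box, where their formula can be too small by an arbitrary factor. For scalar outputs we give an exact formula for every loss and domain, with a closed form for logistic regression on any norm ball. For softmax regression with $c$ classes we determine how well the threshold can be approximated. One convex program gives it within a factor $c-1$ on every convex domain. On convex bodies, a cutting-plane attack achieves the factor $(1+\delta)r$ in time $(2/\delta)^{O(c/r)}$ times a polynomial, for any $1\le r<c$. Conversely, the factor $c^{1-\zeta}$ is NP-hard for every $\zeta>0$ on the box, on the ball, and even without constraints.

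## 1 Introduction

An adversary who can contribute to a training set can also influence the model fitted to it. In a model-targeted attack, the adversary first selects a harmful parameter and then looks for data that induce it (Koh et al., 2022; Suya et al., 2021). The basic measure of difficulty is the ratio $\varepsilon_d$ of poisoned to clean data that is required.

Lu et al. (2023) showed that this ratio undergoes a phase transition. Their main theorem locates it exactly for scalar output linear models, using only the inner product of the target with its clean gradient. Two restrictions remain. The attack behind the theorem may place features arbitrarily far away, whereas real inputs have a valid range. Also, with several classes, their explicit threshold is shown only to be necessary.

In this work we address both restrictions. Our contributions are:

- We give the exact threshold of scalar output linear models on an arbitrary domain (Theorem 1). For logistic regression on a norm ball, it shows precisely when the earlier formula is correct.
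- We approximate the softmax threshold by an explicit convex program (Theorem 2) and by an algorithm that also finds the poisoned points (Theorem 3). For any fixed number of classes, the algorithm is a fully polynomial approximation scheme in arbitrary dimension.
- We prove that the softmax threshold can encode the fractional chromatic number of any graph (Theorem 4). Together with Theorem 3, this shows that the best polynomial-time factor is $c^{1-o(1)}$, unless P = NP.

## 2 Background

Let $\mathbf w$ be the target, $\mathbf g$ its average gradient on the clean data, and $\gamma=\langle\mathbf w,\mathbf g\rangle$. For a loss $l(\mathbf w^\top\mathbf x,y)$, let $a$ and $b$ be the infimum and supremum of $(\mathbf w^\top\mathbf x)\,l'(\mathbf w^\top\mathbf x,y)$ over the data domain. When $a<0<b$, the threshold of Lu et al. (2023, Theorem 2) reads
$$\tau_0=\max\{-\gamma/a,\,-\gamma/b\}.\tag{1}$$
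For softmax regression with target $W$ and clean gradient $G$, their Example 3 gives the necessary ratio
$$\tau_0=[\langle W,G\rangle]_+\big/\,\mathscr W\!\left(\tfrac{c-1}{e}\right),\tag{2}$$
where $\mathscr W$ is Lambert's function. The binary constant appeared earlier in machine teaching (Liu and Zhu, 2016), and Xu et al. (2025) use the lower bound to predict the difficulty of targeted attacks.

The closest work on constrained poison is that of Koh et al. (2022). They show that two distinct points suffice for binary SVMs and logistic regression on convex feasible sets, and they give an extension to multiclass SVMs. Our Theorems 1 and 2 build on their idea of merging poisoned points. Suya et al. (2021) give a convergent attack and a lower bound on its size, both of which require maximizing a difference of losses over the domain. Bouaziz et al. (2025) match gradients under feasibility constraints empirically. Costa et al. (2026) linearize the stationarity condition of box-constrained logistic regression by the change of variables that we also use. Their problem has no fixed target and remains nonconvex. We know of no earlier approximation guarantee or hardness result for the softmax threshold on constrained domains.

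**Connection with Combinatorial Optimization.** We use three established techniques: the ellipsoid method with approximate separation (Grötschel et al., 1988; Carr and Vempala, 2002), the method of types (Csiszár, 1998), and splitting into blocks to trade time for accuracy (see Bansal et al., 2019). Independent sets have been encoded in mixtures of logit models before, in assortment optimization (Désir et al., 2022). Our reduction must in addition cancel a whole gradient matrix exactly and control points arbitrarily far from the data.

## 3 Theoretical Results

All proofs are in Appendix A.

**Notation and Preliminaries.** Let $\mathbb Z$ be the set of admissible examples, and let the clean data $\mu$ be a finitely supported distribution on $\mathbb Z$. The target is fixed throughout. We write $\mathbf g(\mathbf z)$ for the gradient of the loss of example $\mathbf z$ at the target, and $\mathbf g=\mathbb E_\mu\mathbf g(\mathbf z)$. Matrices carry the Frobenius inner product and norm. We set $[t]_+=\max\{t,0\}$, $\mathbf a\otimes\mathbf b=\mathbf a\mathbf b^\top$, $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$.

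### 3.1 Model Poisoning Reachability

**Definition 1 (Threshold).** A finitely supported nonnegative measure $\rho$ on $\mathbb Z$ is *canceling* if $\mathbf g+\int\mathbf g(\mathbf z)\,d\rho=\mathbf 0$. The *threshold* $\tau^\star$ is the infimum of the total mass $|\rho|$ over canceling measures.

A canceling measure of mass $\varepsilon_d$ exists exactly when the target is $\frac{\varepsilon_d}{1+\varepsilon_d}$-poisoning reachable in the sense of Lu et al. (2023), with all distributions on $\mathbb Z$ allowed. Finite support is no restriction, since the mean of a random vector lies in the convex hull of its range. If $\rho$ is canceling, so is $\rho+t(\mu+\rho)$ for every $t\ge0$. Hence the target is reachable at every ratio above $\tau^\star$ and at none below it.

### 3.2 Scalar Output Linear Models

Here $\mathbf g(\mathbf x,y)=l'(\mathbf w^\top\mathbf x,y)\,\mathbf x$. The mass needed at location $\mathbf x$ to cancel the vector $\pm\mathbf x$ is
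$$\kappa_\pm(\mathbf x)=1\Big/\sup\big\{[\mp l'(\mathbf w^\top\mathbf x,y)]_+:(\mathbf x,y)\in\mathbb Z\big\},$$
where an empty supremum is $0$. Let $\check\kappa_\pm$ be the convex envelope, that is, the infimum of $\sum_i\theta_i\kappa_\pm(\mathbf x_i)$ over finite convex combinations $\mathbf x=\sum_i\theta_i\mathbf x_i$.

**Theorem 1 (Any loss, any domain).** *For every differentiable loss $l$ and every domain $\mathbb Z$,*
$$\tau^\star=\inf\big\{\alpha_+\check\kappa_+(\mathbf x_+)+\alpha_-\check\kappa_-(\mathbf x_-):\ \alpha_\pm\ge0,\ \alpha_+\mathbf x_+-\alpha_-\mathbf x_-=\mathbf g\big\}.\tag{3}$$

The program is convex in the variables $(\alpha_\pm,\alpha_\pm\mathbf x_\pm)$. For common losses on convex feature domains, $\kappa_\pm$ is already convex. On the admissible set it equals $1+e^{\pm\mathbf w^\top\mathbf x}$ for the logistic loss, $e^{\pm\mathbf w^\top\mathbf x}$ for the exponential loss, and $1/[Y\mp\mathbf w^\top\mathbf x]_+$ for the square loss with $|y|\le Y$.

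**Corollary 1 (Logistic regression).** *Let $\mathbb Z=\{\|\mathbf x\|\le1\}\times\{\pm1\}$ for any norm, and let $\mathbf g\neq\mathbf 0$. For the logistic loss,*
$$\tau^\star=\begin{cases}\gamma/\mathscr W(1/e),&\text{if }\gamma\ge(1+\mathscr W(1/e))\,\|\mathbf g\|,\\[2pt] \|\mathbf g\|\,\big(1+e^{\gamma/\|\mathbf g\|}\big),&\text{otherwise.}\end{cases}$$
*In the second case $\tau^\star$ strictly exceeds the unconstrained value $[\gamma]_+/\mathscr W(1/e)$.*

**Example 1 (The square).** Take features in $[-1,1]^2$, the target $\mathbf w=(1,0)$, and one clean point $(t,1)$ with label $+1$, where $0<t\le1$. Formula (1), with $a$ and $b$ computed on the square, gives $\tau_0<t$. Corollary 1 gives $\tau^\star=e^{-t}$. As $t\to0$, the former tends to $0$ and the latter to $1$.

Thus (1) does not extend to all bounded domains, contrary to Remark 2 of Lu et al. (2023). Their sufficiency proof uses the invariance condition stated in their Theorem 5, which fails here.

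### 3.3 Multiple Output Linear Models

We now take the cross-entropy loss with $W\in\mathbb R^{d\times c}$ and $\mathbb Z=\mathbb X\times[c]$, where $\mathbb X$ spans $\mathbb R^d$. Write
$$\mathbf p(\mathbf x)=\operatorname{softmax}(W^\top\mathbf x),\qquad A(\mathbf x,y)=\mathbf x\otimes(\mathbf e_y-\mathbf p(\mathbf x)),\qquad G=-\mathbb E_\mu A.$$
A measure $\rho$ is canceling iff $\int A\,d\rho=G$.

For a test matrix $V\in\mathbb R^{d\times c}$, put $\mathbf u(\mathbf x)=V^\top\mathbf x$ and $\Delta_k(\mathbf x)=\max_ju_j(\mathbf x)-u_k(\mathbf x)\ge0$. Then
$$\langle V,A(\mathbf x,y)\rangle=F_V(\mathbf x)-\Delta_y(\mathbf x),\qquad\text{where }F_V(\mathbf x)=\sum_kp_k(\mathbf x)\Delta_k(\mathbf x).\tag{4}$$
For $S\subseteq\mathbb Z$, let $\tau_S$ be the threshold with the poison restricted to $S$, and let $\sigma_S(V)=\sup_{\mathbf z\in S}\langle V,A(\mathbf z)\rangle$. By (4), $\sigma(V):=\sigma_{\mathbb Z}(V)=\sup_{\mathbb X}F_V$.

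**Lemma 1 (Duality).** *If $S$ contains a basis of $\mathbb R^d$, each vector paired with every label, then*
$$\tau_S=\sup\{\langle V,G\rangle:\sigma_S(V)\le1\}<\infty.$$

The bound (2) corresponds to the single test matrix $V=W/\mathscr W(\frac{c-1}{e})$. To get a two-sided estimate, we assign one location to each ordered pair of classes.

**Theorem 2 (Pairwise program).** *Let $\mathbb X$ be convex, bounded or not, and define*
$$\tau^{\rm pair}=\inf\Big\{\sum_{j\ne k}\frac{\alpha_{jk}}{p_k(\mathbf x_{jk})}:\ \alpha_{jk}\ge0,\ \mathbf x_{jk}\in\mathbb X,\ \sum_{j\ne k}\alpha_{jk}\,\mathbf x_{jk}\otimes(\mathbf e_j-\mathbf e_k)=G\Big\}.$$
*This program is convex in $(\alpha_{jk},\alpha_{jk}\mathbf x_{jk})$, and*
$$\frac{\tau^{\rm pair}}{c-1}\le\tau^\star\le\tau^{\rm pair}.$$

More computation buys a better factor. We use the following input model.

- The domain is $\mathbb X=K$, or $\mathbb X=K\times\{1\}$ to allow a bias. Here $K$ is a compact convex set, given by a membership oracle, a rational ball inside it and a rational ball containing it.
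- The target and the clean data are rational, and an integer $B$ bounds $\|W^\top\mathbf x\|_\infty$ on $\mathbb X$.
- The input size $N$ is the total bit length plus $B$. We count $B$ in unary because class probabilities can be exponentially small in $B$.

**Theorem 3 (Approximation).** *Given an integer $1\le r\le c-1$ and $\delta,\eta\in(0,1]$, a deterministic algorithm finds a number $\hat\tau$ and a finite set $S\subseteq\mathbb Z$ with*
$$\tau^\star\le\tau_S\le\hat\tau\le(1+\delta)\,r\,\tau^\star+\eta$$
*in time $(2/\delta)^{O(c/r)}\operatorname{poly}(N,\log\frac1\eta)$. For $r=c-1$, the guarantee holds with $\delta=0$ in time $\operatorname{poly}(N,\log\frac1\eta)$.*

Up to the additive error $\eta$, this gives:

| Classes | Factor | Time |
|---|---|---|
| $c=2$ | $1$ | polynomial |
| fixed $c$ | $1+\delta$ | polynomial, also in $1/\delta$ |
| $c=O(\log N)$ | $1+\delta$, for fixed $\delta$ | polynomial |
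| any $c$ | $O(c/\log c)$ | polynomial |

The exponent of $c$ in the last row cannot be lowered. For a graph $H$ on $[n]$, call $\omega\in\mathbb R_+^n$ a *fractional clique* if $\sum_{k\in I}\omega_k\le1$ for every independent set $I$. By linear programming duality, the largest possible $\sum_k\omega_k$ is the fractional chromatic number $\chi_f(H)$.

**Theorem 4 (Hardness).**

*(a) From a graph $H$ on $n\ge4$ vertices one can construct, in polynomial time, a clean set of $n$ points and an integer target $W$ with $d=n+1$, $c=4n$ and entries of magnitude at most $n^3$, such that*
$$\tfrac12\chi_f(H)-1\le\tau^\star\le52\,\chi_f(H)$$
*for every domain with $\{0,1\}^n\times\{1\}\subseteq\mathbb X\subseteq\mathbb R^{n+1}$.*

*(b) Fix $\zeta\in(0,1)$ and convex sets $\mathbb X_d\subseteq\mathbb R^d$, each containing a rational basis that can be found in time $\operatorname{poly}(d)$. Unless P = NP, no polynomial-time algorithm always returns $\hat\tau\in[\tau^\star,\ c^{1-\zeta}\tau^\star+1]$ on these domains. For $[0,1]^d$, $[0,1]^{d-1}\times\{1\}$ and the Euclidean unit ball, this holds in the input model of Theorem 3.*

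In the construction each vertex is a class, and one poisoned point can act on all classes of an independent set at once. An attack therefore behaves like a fractional coloring.

**Example 2 (Complete graph).** For $H=K_n$ and $\mathbb X=\mathbb R^d$ we get $\tau^\star\ge c/8-1$. At each clean point of the construction, all logits are nonpositive and the true class has logit $-1$. Hence $\langle W,G\rangle\le1$, and (2) is $O(1/\log c)$.

These instances have more classes than features. On the box, hardness persists when $d>c$ and $W$ has full column rank (Remark 1 in Appendix A).

The results also bear on neural networks. If the last-layer features always lie in $\mathbb X$, then any attack must cancel the last-layer gradient using points of $\mathbb X$. So $\tau^\star$ is a necessary ratio for the network, and it is never smaller than (2).

## 4 Cutting-Plane Attack

To solve the dual problem in Lemma 1, we must maximize the nonconcave function $F_V$. Once the label is fixed, its terms are log-concave wherever they are positive. Weighted geometric means preserve log-concavity, and a limited number of them approximate the sum.

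Fix integers $r,m\ge1$ with $r<c$ and a rational tolerance $\beta\in(0,1)$. Set
$$s=\Big\lceil\frac{c-1}{r}\Big\rceil,\qquad M=\binom{m+s-1}{s-1},\qquad\Lambda=rM^{1/m}.$$
For each label $y$, split $[c]\setminus\{y\}$ into $r$ blocks of size at most $s$. Let $Q_y$ contain the probability vectors that are supported in one block and whose entries are multiples of $1/m$. Thus $|Q_y|\le rM$.

Let $\phi(t)=t$ for $t\ge\beta$ and $\phi(t)=\beta e^{t/\beta-1}$ for $t<\beta$. For $\mathbf q\in Q_y$ define
$$b_{yk}(\mathbf x)=p_k(\mathbf x)\,\phi\big(u_y(\mathbf x)-u_k(\mathbf x)\big),\qquad\Phi_{y,\mathbf q}(\mathbf x)=\prod_{k:\,q_k>0}\Big(\frac{b_{yk}(\mathbf x)}{q_k}\Big)^{q_k}.$$

**Lemma 2 (Finding a poisoned point).** *Each $\Phi_{y,\mathbf q}$ is log-concave on $\mathbb R^d$, and*
$$F_V(\mathbf x)/\Lambda\le\max_{y\in[c],\,\mathbf q\in Q_y}\Phi_{y,\mathbf q}(\mathbf x)\le F_V(\mathbf x)+\beta.\tag{5}$$
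*Given a rational $V$, one can find a rational $\mathbf z\in\mathbb Z$ with $\langle V,A(\mathbf z)\rangle\ge\sigma(V)/\Lambda-3\beta$. The time is $M$ times a polynomial in $m$, $N$ and the bit lengths of $V$ and $\beta$.*

Adding one vector to all columns of $V$ changes neither $\sigma_S(V)$ nor $\langle V,G\rangle$. We therefore fix the last column of $V$ at zero and work in $\mathbb R^{d(c-1)}$. Appendix A supplies a radius $R=2^{\operatorname{poly}(N)}$ that bounds the dual feasible set. Tildes denote nonzero rational approximations in these coordinates, with error at most $\beta/R$.

> **Algorithm 1: Testing a budget $\theta$**
>
> **Input:** $\theta$ and the current support $S$, initially a basis in $\mathbb X$ paired with every label.
>
> Run the ellipsoid method from the ball of radius $R$. At each query $V$:
>
> 1. If $\|V\|>R$, cut with normal $V$.
> 2. Otherwise, if $\langle V,\tilde G\rangle<\theta$, cut with normal $-\tilde G$.
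> 3. Otherwise, obtain $\mathbf z$ from Lemma 2. If $\langle V,\tilde A(\mathbf z)\rangle>1+\beta$, add $\mathbf z$ to $S$ and cut with normal $\tilde A(\mathbf z)$.
> 4. If no cut was made, return **low**.
>
> Return **high** once the remaining volume is less than that of a ball of radius $\beta/R^3$.

The attack runs a bisection on $\theta$. The optimal masses on the final set $S$ are the solution of a finite linear program.

**Comparison with Gradient Canceling.** The attack of Lu et al. (2023) fixes the budget and moves the poisoned points by gradient descent. It scales to deep networks, but a failed run may reflect either a local minimum or an insufficient budget. Algorithm 1 is restricted to linear models, and both of its outcomes certify a bound on $\tau^\star$.

## 5 Conclusion and Future Work

We extended the exact poisoning threshold for scalar outputs to arbitrary domains. For softmax regression on convex bodies, the threshold can be approximated arbitrarily well when there are few classes, and the best polynomial-time factor in general is $c^{1-o(1)}$ unless P = NP.

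Our results are theoretical, and we have not tested the algorithms. As in the original definition of reachability, masses may be fractional and the attacker may choose labels. The multiclass results use one feature domain for all labels. Label-dependent filters and Wasserstein constraints are natural next cases.

## A Proofs

### A.1 Scalar outputs

**Proof of Theorem 1.** Let $\rho=\sum_i\rho_i\delta_{(\mathbf x_i,y_i)}$ be canceling, and put $t_i=-l'(\mathbf w^\top\mathbf x_i,y_i)$. Then $\sum_i\rho_it_i\mathbf x_i=\mathbf g$. Define
$$\alpha_\pm=\sum_{i:\,\pm t_i>0}\rho_i|t_i|,\qquad\alpha_\pm\mathbf x_\pm=\sum_{i:\,\pm t_i>0}\rho_i|t_i|\,\mathbf x_i,$$
with $\mathbf x_\pm$ arbitrary when $\alpha_\pm=0$. This is feasible in (3). Since $|t_i|\kappa_\pm(\mathbf x_i)\le1$ whenever $\pm t_i>0$, we have
$$\alpha_\pm\check\kappa_\pm(\mathbf x_\pm)\le\sum_{i:\,\pm t_i>0}\rho_i|t_i|\,\kappa_\pm(\mathbf x_i)\le\sum_{i:\,\pm t_i>0}\rho_i.$$
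So the infimum in (3) is at most $|\rho|$.

Conversely, take a feasible point of finite value and any $\eta>0$. For each sign with $\alpha_\pm>0$, choose a convex combination $\mathbf x_\pm=\sum_i\theta_i\mathbf x_i$ with $\theta_i>0$ and $\sum_i\theta_i\kappa_\pm(\mathbf x_i)\le\check\kappa_\pm(\mathbf x_\pm)+\eta$. Choose admissible labels with $\pm t_i>0$ and $1/|t_i|\le\kappa_\pm(\mathbf x_i)+\eta$. Give $(\mathbf x_i,y_i)$ the mass $\alpha_\pm\theta_i/|t_i|$. The resulting measure is canceling, and its mass exceeds the objective by at most $2\eta(\alpha_++\alpha_-)$. Let $\eta\to0$. ∎

**Proof of Corollary 1.** The function $\kappa_+$ equals $1+e^{\mathbf w^\top\mathbf x}$ on the ball and $\infty$ outside, so it is convex. Also $\kappa_-(\mathbf x)=\kappa_+(-\mathbf x)$. By Jensen's inequality, merging $\mathbf x_+$ and $-\mathbf x_-$ into their weighted mean does not increase (3). The merged point is $t\mathbf g$, with $0<t\le1/\|\mathbf g\|$ and weight $1/t$. Hence
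$$1/\tau^\star=\max_{0<t\le1/\|\mathbf g\|}\frac{t}{1+e^{t\gamma}}.$$
If $\gamma\le0$, the function is increasing in $t$. If $\gamma>0$, its derivative has the sign of $1-(t\gamma-1)e^{t\gamma}$. It then increases strictly until $t\gamma=1+\mathscr W(1/e)$, where its value is $\mathscr W(1/e)/\gamma$, and decreases afterwards. Both claims follow. ∎

### A.2 Duality and the pairwise program

**Proof of Lemma 1.** The set $C=\operatorname{conv}A(S)$ and the matrix $G$ lie in $L=\{V:V\mathbf 1=\mathbf 0\}$. Take $V\in L\setminus\{0\}$. For some basis vector $\mathbf x$, the vector $V^\top\mathbf x$ is nonzero and sums to zero, so it is not constant. Thus $\sigma_S(V)\ge F_V(\mathbf x)>0$. By separation, $0$ is interior to $C$ in $L$.

The gauge $U\mapsto\inf\{t>0:U\in tC\}$ is therefore finite and sublinear on $L$, and its value at $G$ is $\tau_S$. A finite sublinear function is the supremum of its linear minorants. The function $\langle V,\cdot\rangle$ is such a minorant exactly when $\sigma_S(V)\le1$. Components of $V$ orthogonal to $L$ have no effect. ∎

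**Proof of Theorem 2.** The function $1/p_k(\mathbf x)=\sum_ie^{(\mathbf w_i-\mathbf w_k)^\top\mathbf x}$ is convex, where the $\mathbf w_i$ are the columns of $W$. The objective is a sum of perspectives of these functions, so the program is convex.

Given a feasible point, place at $\mathbf x=\mathbf x_{jk}$ the vector of label masses
$$\mathbf m=\alpha_{jk}\big(\mathbf p(\mathbf x)/p_k(\mathbf x)+\mathbf e_j-\mathbf e_k\big)\ge\mathbf 0.$$
Its total is $\alpha_{jk}/p_k(\mathbf x)$, and $\sum_ym_yA(\mathbf x,y)=\alpha_{jk}\,\mathbf x\otimes(\mathbf e_j-\mathbf e_k)$. Summing over pairs gives a canceling measure. Hence $\tau^\star\le\tau^{\rm pair}$.

Conversely, let $\rho=\sum_i\rho_i\delta_{(\mathbf x_i,y_i)}$ be canceling. Define
$$\alpha_{jk}=\sum_{i:\,y_i=j}\rho_ip_k(\mathbf x_i),\qquad\alpha_{jk}\mathbf x_{jk}=\sum_{i:\,y_i=j}\rho_ip_k(\mathbf x_i)\,\mathbf x_i,$$
with $\mathbf x_{jk}\in\mathbb X$ arbitrary when $\alpha_{jk}=0$. This is feasible because $\mathbb X$ is convex and $\mathbf e_j-\mathbf p=\sum_{k\ne j}p_k(\mathbf e_j-\mathbf e_k)$. Jensen's inequality gives $\alpha_{jk}/p_k(\mathbf x_{jk})\le\sum_{i:\,y_i=j}\rho_i$. Summing over $j\ne k$ yields $\tau^{\rm pair}\le(c-1)|\rho|$. ∎

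### A.3 The algorithm

We use two facts from Grötschel et al. (1988).

**(E1)** (Theorem 4.3.13.) Let $K$ be given as in our input model, and let $f$ be a convex function on the ambient space that can be evaluated to any precision. For rational $\epsilon>0$, one can find in oracle-polynomial time a rational $\mathbf x$ within distance $\epsilon$ of $K$ such that $f(\mathbf x)\le f(\mathbf x')+\epsilon$ whenever the $\epsilon$-ball around $\mathbf x'$ lies in $K$.

Let $r_0>\epsilon$ be the radius of the inner ball. Move the output, and likewise a true minimizer, a fraction $\epsilon/r_0$ of the way to the center of that ball. The first point then lies in $K$, and the second has its $\epsilon$-ball in $K$. So for Lipschitz $f$ we obtain an approximate minimizer *in* $K$, at a cost polynomial in the logarithms of the Lipschitz constant and the inverse accuracy.

**(E2)** (Theorem 3.2.1 and its proof.) Given $R$ and $\epsilon$, the central-cut ellipsoid method makes rational queries whose number and bit length are polynomial in the dimension, $\log R$ and $\log\frac1\epsilon$. It runs in oracle-polynomial time. Suppose each query $V$ is answered by a nonzero rational normal $U$. Then any closed convex subset of the radius-$R$ ball that lies in all the halfspaces $\{V':\langle U,V'\rangle\le\langle U,V\rangle\}$ has volume at most $\epsilon$.

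**Proof of Lemma 2.** The function $\log\phi$ is the logarithm, continued below $\beta$ by its tangent line. It is therefore concave and $1/\beta$-Lipschitz. Since $\log p_k$ is concave, so is $\log\Phi_{y,\mathbf q}$. Its Lipschitz constant is at most $2\|W\|+2\|V\|/\beta$.

We have $[t]_+\le\phi(t)\le[t]_++\beta$. Also $[u_y-u_k]_+\le\Delta_k$, with equality for all $k$ when $y$ maximizes $u_y$. Hence, pointwise,
$$F_V\le\max_y\sum_{k\ne y}b_{yk}\le F_V+\beta.\tag{6}$$
The weighted AM–GM inequality gives $\Phi_{y,\mathbf q}\le\sum_{k\ne y}b_{yk}$, which proves the right side of (5).

For a block $J$, the multinomial theorem gives
$$\Big(\sum_{k\in J}b_{yk}\Big)^m=\sum_{\mathbf q}\bigg[\binom{m}{m\mathbf q}\prod_kq_k^{mq_k}\bigg]\Phi_{y,\mathbf q}^m\le M\max_{\mathbf q}\Phi_{y,\mathbf q}^m.$$
Here $\mathbf q$ runs over the at most $M$ members of $Q_y$ supported in $J$. Each bracket is a multinomial probability, so it is at most $1$. Take $m$-th roots, sum over the $r$ blocks and apply (6). This proves the left side of (5).

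On $\mathbb X$, each $\Phi_{y,\mathbf q}$ is bounded by a number of polynomial bit length. Applying (E1) to $-\log\Phi_{y,\mathbf q}$ thus maximizes $\Phi_{y,\mathbf q}$ within $\beta$ in polynomial time. By (5), one of the at most $crM$ resulting points satisfies $F_V\ge\sigma(V)/\Lambda-2\beta$. Evaluate $\langle V,A(\mathbf z)\rangle$ within $\beta/2$ for all these points and all labels, and return the best pair. ∎

**Proof of Theorem 3.**

*Parameters.* Let $j=\lceil16/\delta^2\rceil$ and $m=js$. Since $s\le2c/r$,
$$M\le\binom{m+s}{s}\le(e(j+1))^s=(2/\delta)^{O(c/r)},\qquad\frac{\ln M}{m}\le\frac{1+\ln(1+j)}{j}\le\frac2{\sqrt j}\le\frac\delta2.$$
Thus $\Lambda\le(1+\delta)r$. If $r=c-1$, we take $m=1$ instead, so that $s=M=1$ and $\Lambda=c-1$. In both cases $\Lambda\le2c$.

*The radius.* The center of the inner ball and its translates by $r_0$ along the axes give a rational basis in $\mathbb X$ of polynomial bit length. Let $S_0$ pair this basis with every label.

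Suppose $\sigma_{S_0}(V)\le1$. At each basis vector, (4) gives $\Delta_k\le1/p_k\le ce^{2B}$. Since $u_c=0$, we get $|u_k|=|\Delta_c-\Delta_k|\le ce^{2B}$ there. Inverting the basis matrix yields a computable integer $R=2^{\operatorname{poly}(N)}$ with $\|V\|\le R$. Enlarge $R$ so that also $\|A(\mathbf z)\|\le R$ on $\mathbb Z$. Then $\|G\|\le R$, and Lemma 1 gives $\tau^\star\le\tau_{S_0}\le R^2$.

*The outcome low.* The last query satisfies $\langle V,G\rangle\ge\theta-\beta$ and $\langle V,A(\mathbf z)\rangle\le1+2\beta$. Lemma 2 gives $\sigma(V)\le\Lambda(1+5\beta)$. By Lemma 1,
$$\theta\le\Lambda(1+5\beta)\tau^\star+\beta.\tag{7}$$

*The outcome high.* Let $S$ be the support at the end of the run, and let
$$P=\{V:\sigma_S(V)\le1,\ \langle V,\tilde G\rangle\ge\theta\}.$$
This set lies in the ball of radius $R$, and every cut is valid for it. For step 3, this holds because $\langle V',\tilde A(\mathbf z)\rangle\le1+\beta$ for all $V'\in P$. By (E2), $P$ contains no ball of radius $\beta/R^3$. We claim that
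$$\tau_S\le\theta+3\beta.\tag{8}$$
Otherwise Lemma 1 gives $V^*$ with $\sigma_S(V^*)\le1$ and $\langle V^*,G\rangle>\theta+3\beta$. Put $t=\beta/R^2$. For any $\|U\|\le1/R$, the matrix $V=(1-t)V^*+tU$ satisfies $\sigma_S(V)\le1$ and
$$\langle V,\tilde G\rangle\ge\langle V^*,G\rangle-tR^2-t-\beta>\theta.$$
These matrices form a ball of radius $\beta/R^3$ in $P$, a contradiction.

*Bisection.* Start with $\theta_-=0$, which satisfies (7), and $\theta_+=R^2$, which satisfies (8). Test the midpoint, and let it replace $\theta_-$ on *low* and $\theta_+$ on *high*. Enlarging $S$ preserves (8). Stop when $\theta_+-\theta_-\le\beta$, and output $\hat\tau=\theta_++3\beta$. Then
$$\tau_S\le\hat\tau\le\Lambda\tau^\star+(10cR^2+5)\beta.$$
Take $\beta$ to be the largest power of two not exceeding $\eta/(10cR^2+5)$. Lemma 2 is called $\operatorname{poly}(N,\log\frac1\eta)$ times on inputs of polynomial length, which gives the stated running time. ∎

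### A.4 Hardness

**Proof of Theorem 4(a).** Write $\mathbf x=(\boldsymbol\xi,t)\in\mathbb R^n\times\mathbb R$, and write $j\sim k$ for adjacency in $H$. For $j,k\in[n]$ define the linear forms
$$s_j=\xi_j,\qquad s_{n+j}=t-\xi_j,\qquad D_k=s_{n+k}+\sum_{j\sim k}s_j.$$
The target is specified by its logits $\mathbf h=W^\top\mathbf x$:

- $n$ *vertex* classes $k\in[n]$, with logits $h_k=-t-nD_k$;
- $n$ *reference* classes, with logit $0$;
- $2n$ *wall* classes, with logits $-n^3s_i$ for $i\in[2n]$.

For $J\subseteq[n]$, call $\mathbf x_J=(\mathbf 1_J,1)$ a *corner*. The clean distribution is uniform on the examples $(\mathbf x_{\{k\}},k)$, $k\in[n]$. By (4), every $V$ satisfies
$$\langle V,G\rangle=\frac1n\sum_{k=1}^n\big(\Delta_k(\mathbf x_{\{k\}})-F_V(\mathbf x_{\{k\}})\big).\tag{9}$$

*Upper bound.* Let $\sigma(V)\le1$. At a corner all logits are nonpositive, so the normalizer $Z=\sum_je^{h_j}$ is at most $4n$. Each reference class then has probability at least $1/(4n)$. Since $F_V\le1$, the average $\bar\Delta$ of $\Delta_j$ over the reference classes lies in $[0,4]$ at every corner.

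The function $f_k=\Delta_k-\bar\Delta$ is *linear* in $\mathbf x$, because the maxima cancel. At corners,
$$-4\le f_k\le\Delta_k\le f_k+4.\tag{10}$$
If $J$ is independent and $k\in J$, then $D_k(\mathbf x_J)=0$, so $p_k(\mathbf x_J)\ge1/(4en)$. Therefore
$$\sum_{k\in J}f_k(\mathbf x_J)\le\sum_{k\in J}\Delta_k(\mathbf x_J)\le4en.$$

Fix an independent set $I$, and average this inequality over a uniformly random subset $J\subseteq I$. Each $k\in I$ belongs to $J$ with probability $\frac12$, and $\mathbb E[\mathbf x_J\mid k\in J]=\frac12(\mathbf x_{\{k\}}+\mathbf x_I)$. By linearity,
$$\frac14\sum_{k\in I}\big(f_k(\mathbf x_{\{k\}})+f_k(\mathbf x_I)\big)\le4en.$$
With (10), this gives $\sum_{k\in I}\big(\Delta_k(\mathbf x_{\{k\}})-8\big)\le16en$.

Subsets of independent sets are independent, so $\omega_k=[\Delta_k(\mathbf x_{\{k\}})-8]_+/(16en)$ is a fractional clique. Now (9), $F_V\ge0$ and $\chi_f(H)\ge1$ give
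$$\langle V,G\rangle\le8+16e\,\chi_f(H)\le52\,\chi_f(H).$$
Lemma 1 proves the upper bound.

*Lower bound.* Let $\omega$ be an optimal fractional clique, so $0\le\omega_k\le1$. Define $V$ by $u_k=-\omega_kt$ on vertex classes and $u_j=2h_j/n^3$ on all other classes. We show that $F_V\le2/n$ on all of $\mathbb R^{n+1}$.

Fix $\mathbf x$ and let $v=\max\{0,-s_1,\dots,-s_{2n}\}$. Since $t=s_1+s_{n+1}\ge-2v$, we have $\max_ju_j=2v$. Moreover,
$$Z\ge n,\qquad Z\ge e^{n^3v},\qquad\text{and hence}\qquad Z\ge n^{1-1/n}e^{n^2v}.\tag{11}$$
The form $D_k$ is a sum of at most $n$ of the $s_i$. Let $D_k^+$ be the sum of their positive parts. Then
$$h_k\le-t-nD_k^++n^2v.\tag{12}$$
On vertex classes $\Delta_k=2v+\omega_kt$, so
$$F_V=\sum_{j\notin[n]}p_j\Delta_j+2v\sum_{k\in[n]}p_k+t\sum_{k\in[n]}\omega_kp_k.$$
We bound the three terms using $ze^{-az}\le1/(ea)$ for $a>0$.

1. For a reference or wall class, $p_j\le e^{h_j-n^3v}=e^{-n^3\Delta_j/2}$. The first term is at most $3n\cdot2/(en^3)=6/(en^2)$.

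2. For a vertex class, (11) and (12) give $p_k\le e^{(2+n^2-n^3)v}\le e^{-n^3v/2}$. The second term is at most $4/(en^2)$.

3. The third term is nonpositive if $t\le0$, so let $t>0$. For an edge $j\sim k$,
$$D_j^++D_k^+\ge(s_{n+j}+s_k)+(s_{n+k}+s_j)=2t.$$
Thus $I=\{k:D_k^+<t\}$ is independent, and $\sum_{k\in I}\omega_k\le1$. By (11) and (12), $p_k\le n^{1/n-1}e^{-t-nD_k^+}$. Splitting the sum into $I$ and its complement, the third term is at most
$$n^{1/n-1}\big(te^{-t}+nte^{-nt}\big)\le\frac{2n^{1/n}}{en}.$$

For $n\ge4$ we have $n^{1/n}\le\sqrt2$, and so
$$F_V\le\frac{10/4+2\sqrt2}{en}<\frac2n.$$
At the clean point $\mathbf x_{\{k\}}$ we have $v=0$ and $\Delta_k=\omega_k$. Then (9) gives $\langle V,G\rangle\ge(\chi_f(H)-2)/n$. Applying Lemma 1 to $nV/2$ yields $\tau^\star\ge\chi_f(H)/2-1$. ∎

**Proof of Theorem 4(b).** Let $\mathbf b_0,\dots,\mathbf b_n\in\mathbb X_{n+1}$ be the given basis, and define the invertible linear map
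$$T(\boldsymbol\xi,t)=t\,\mathbf b_0+\frac1n\sum_{j=1}^n\xi_j(\mathbf b_j-\mathbf b_0).$$
It sends each corner to a convex combination of the $\mathbf b_j$, hence into $\mathbb X_{n+1}$. Replace $W$ by $T^{-\top}W$ and each clean feature $\mathbf x$ by $T\mathbf x$. Logits are preserved, and all gradients are multiplied by $T$. The new threshold on $\mathbb X_{n+1}$ therefore equals the old threshold on $T^{-1}\mathbb X_{n+1}$, and part (a) applies. For the two boxes we may instead take $T$ to be the identity, and for the Euclidean ball the identity divided by $d$. In these cases $B=\operatorname{poly}(n)$.

The chromatic number satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász, 1975). For every $\zeta'>0$, approximating $\chi$ within $n^{1-\zeta'}$ is NP-hard (Zuckerman, 2007, derandomizing Feige and Kilian, 1998). An estimate $\hat\tau$ as in the statement would give
$$\chi\le2(1+\ln n)(\hat\tau+1)\le O(n^{1-\zeta}\log n)\,\chi.$$
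For large $n$ this approximates $\chi$ within $n^{1-\zeta/2}$, which implies P = NP. ∎

**Remark 1 (Full rank).** On the box, append $c$ features $\xi'_1,\dots,\xi'_c\in[0,1]$, set them to zero in the clean data, and add $\xi'_j$ to logit $j$. The target now has rank $c$. The upper bound persists, since the poison may also set these features to zero. Each class probability grows by a factor of at most $e$, so the same $V$, padded with zeros, gives $\tau^\star\ge(\chi_f(H)-2)/(2e)$. The hardness conclusion is unchanged.
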